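\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Cumulative Leakage Bound\\ for Sequential Multi-Agent LLM Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When large language model (LLM) agents work in sequence, the final answer can reveal something about the private context of each of them. Asif and Amiri proved that if $N$ agents hold independent secrets, and the output of agent $i$ carries at most $\epsilon_i$ bits about its own secret, then the final output carries at most $\sum_i 2^{N-i}\epsilon_i$ bits about all the secrets together. We give a three-line proof of this theorem under the same assumptions. The proof applies the chain rule to the newest secret first, which removes the need for the auxiliary lemma and the doubling recurrence of the original argument. It also yields the stronger bound $\sum_i\epsilon_i$, which is attained for every choice of budgets.
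\end{abstract}

\section{Introduction}

Many LLM applications divide a request among several agents. In a \emph{sequential pipeline}, each agent reads the message of its predecessor, consults its own private context, and writes to its successor. It is natural to audit such a system one agent at a time, so one would like to know what these local audits imply about the final answer.

\citet{asif2026} posed this question in terms of mutual information (MI). Their main theorem, the Cumulative Leakage Bound, says that local budgets $\epsilon_1,\dots,\epsilon_N$ limit the global leakage to $\sum_i 2^{N-i}\epsilon_i$. Their proof expands the leakage starting from the oldest secret. The resulting terms are conditioned on earlier secrets, whereas the budgets are unconditional. Most of the work, and the whole exponential factor, comes from removing this conditioning.

The difficulty disappears if we start from the \emph{newest} secret. The first term of the chain rule is then exactly the quantity that the budget controls. In the second term the conditioning falls on the newest secret, where it is harmless, because that secret is independent of everything upstream.

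\paragraph{Contributions.}
\begin{itemize}
\item We prove the Cumulative Leakage Bound by an induction whose step uses the chain rule, data processing, and independence once each (Eq.~\eqref{eq:step} in Appendix~\ref{app:proof}).
\item The same calculation replaces every coefficient $2^{N-i}$ by $1$, and we show that this is optimal.
\end{itemize}

\section{Related Work}

Leakage between LLM agents has been studied through the probability that a secret is reproduced downstream \citep{tapwal2026} and through experiments on communication topologies \citep{ogundoyin2026}; see \citet{lahjouji2026} for a survey. The closest work is that of \citet{asif2026}, to whom the model, the notation, and the exponential bound are due. Theirs is the only earlier proof of that bound that we know. Two of our three steps already occur there, in the last display of the proof of their Upstream Leakage Bound lemma. Our observation is that, with the chain rule taken in the other order, these steps suffice for the whole theorem.

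Chain-rule accounting for sequential computation is standard in other fields. \citet[Section~4.6]{xu2017} use it for adaptively composed learning algorithms. The streaming information cost of \citet{braverman2020} concerns the same dependence structure as ours, with memory states in place of messages; see also \citet[Section~2.1]{adenali2022}. These decompositions condition on earlier messages, and the budgets considered here do not control such conditional terms (Section~\ref{sec:threat}). We use the same textbook tools and claim no new technique.

\section{Problem Setup}

We recall the model of \citet{asif2026} and spell out its assumptions. Random variables take values in standard Borel spaces, so both text and continuous representations are allowed. Information is measured in bits.

\subsection{Sequential Agent Pipeline}

Agent $i\in\{1,\dots,N\}$ holds a secret $S_i$ and receives a task input $D_i$. Starting from an empty message $O_0$, the agents compute
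\begin{equation}\label{eq:update}
O_i=A_i(O_{i-1},D_i,S_i).
\end{equation}
We write $S_{\le i}=(S_1,\dots,S_i)$ and $S_{<i}=S_{\le i-1}$, where $S_{\le0}$ is empty.

\paragraph{Conditional Independence Structure.}
For every $i$, the pipeline satisfies a Markov assumption and an independence assumption:
\begin{itemize}
\item[(M)] Given $S_i$, the variables $S_{<i}\to O_{i-1}\to O_i$ form a Markov chain.
\item[(I)] The secret $S_i$ is independent of the upstream variables $(S_{<i},O_{i-1})$.
\end{itemize}

\paragraph{Interpretation.}
Condition (M) says that earlier secrets reach an agent only through its incoming message. Condition (I) says that the secrets are mutually independent and that none is used before its owner acts. Both hold, for example, if the task inputs are fixed, the secrets are independent, and each agent samples with its own randomness.

These are the hypotheses of \citet{asif2026} in the form in which their proof uses them. In proving their Upstream Leakage Bound they state (M) as the conditional Markov structure, and they invoke independence to obtain
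\begin{equation}\label{eq:fresh}
I(O_{i-1};S_{<i}\mid S_i)=I(O_{i-1};S_{<i}).
\end{equation}
We too use (I) only through Eq.~\eqref{eq:fresh}, so our proof applies whenever theirs does. The chain displayed in their Eq.~(2) has to be understood in this way. If it is read as a bare unconditional chain, with no restriction on the $D_i$, then even the exponential bound is false (Appendix~\ref{app:assumptions}).

\subsection{Threat Model}\label{sec:threat}

The adversary sees only $O_N$, and the \emph{global leakage} is $I(O_N;S_{\le N})$. It matters that intermediate messages are hidden. For instance, let $O_1$ and $S_2$ be independent fair bits and put $O_2=O_1\oplus S_2$. Then $I(O_2;S_2)=0$, although $I(O_2;S_2\mid O_1)=1$.

\section{Theoretical Analysis of Cumulative Leakage}

We now bound the global leakage in terms of the \emph{local leakages} $I(O_i;S_i)$ and determine the worst case.

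\subsection{Sequential Composition and Additive Leakage}

\begin{theorem}[Cumulative Leakage Bound, Additive Form]\label{thm:main}
Suppose that a pipeline satisfies \textup{(M)} and \textup{(I)}, and that $I(O_i;S_i)\le\epsilon_i$ for all $i$. Then
\begin{equation}\label{eq:main}
I(O_N;S_1,\dots,S_N)\;\le\;\sum_{i=1}^N\epsilon_i\;\le\;\sum_{i=1}^N2^{N-i}\epsilon_i .
\end{equation}
\end{theorem}

\paragraph{Interpretation.}
The inequality between the outer terms is Theorem~4.1 of \citet{asif2026}. The proof, given in Appendix~\ref{app:proof}, shows that an agent can pass on the information it received and add at most its own budget. For equal budgets $\epsilon$, the guarantee improves from $(2^N-1)\epsilon$ to $N\epsilon$.

\paragraph{Worst-Case Leakage.}
The additive bound cannot be lowered, as the next result shows. Its proof is in Appendix~\ref{app:tight}.

\begin{proposition}[Tightness]\label{prop:tight}
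For all $\epsilon_1,\dots,\epsilon_N\in[0,\infty)$, some pipeline satisfying \textup{(M)} and \textup{(I)} has $I(O_i;S_i)=\epsilon_i$ for every $i$ and $I(O_N;S_{\le N})=\sum_i\epsilon_i$.
\end{proposition}

\subsection{Design Implications}

The worst-case leakage is symmetric in the budgets. The weights $2^{N-i}$ behind the early-agent dominance of \citet[Proposition~4.2]{asif2026} therefore describe their upper bound rather than the leakage itself. This does not conflict with their depth experiments, which track the average of the estimated local leakages.

Theorem~\ref{thm:main} also supports their training objective, which penalizes $\sum_i\beta_iI(O_i;S_i)$. With equal weights $\beta_i=\beta$, this penalty is at least $\beta$ times the global leakage at every depth. The statement concerns the true MI, and a variational lower estimate of the penalty gives no such guarantee.

\section{Conclusion and Future Work}

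Splitting off the newest secret first proves the Cumulative Leakage Bound in three lines and gives its optimal form. Pipelines with correlated secrets or shared memory can violate (I) or (M). It would be useful to find auditable local conditions that control leakage in those systems.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Standard Facts.}
The \emph{chain rule} states that $I(Z;X,W)=I(Z;W)+I(Z;X\mid W)$. The \emph{data processing inequality} states that $I(Z;X\mid W)\le I(Y;X\mid W)$ whenever $X\to Y\to Z$ is a Markov chain given $W$. See \citet[Chapter~2]{cover2006}, or \citet[Chapter~3]{polyanskiy2025} for general alphabets.

\begin{proof}
For each $i\in\{1,\dots,N\}$,
\begin{equation}\label{eq:step}
\begin{aligned}
I(O_i;S_{\le i})
&= I(O_i;S_i)+I(O_i;S_{<i}\mid S_i) &&\text{by the chain rule}\\
&\le \epsilon_i+I(O_{i-1};S_{<i}\mid S_i) &&\text{by the budget, (M), and data processing}\\
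&= \epsilon_i+I(O_{i-1};S_{\le i-1}) &&\text{by (I).}
\end{aligned}
\end{equation}
The last step holds because conditioning on $S_i$ does not change the joint law of $(O_{i-1},S_{<i})$. Since $I(O_0;S_{\le0})=0$, induction gives $I(O_N;S_{\le N})\le\sum_i\epsilon_i$. Finally, $\epsilon_i\le2^{N-i}\epsilon_i$ because $\epsilon_i\ge0$.
\end{proof}

\paragraph{Comparison with the Original Proof.}
\citet[Appendix~A.1]{asif2026} first use an $N$-term chain rule and data processing to bound the global leakage by $U_N$, where $U_k=\sum_{i\le k}I(O_i;S_i\mid S_{<i})$. An entropy calculation rewrites each summand as $I(O_i;S_i)+I(S_i;S_{<i}\mid O_i)$. A lemma bounds the second term by $I(O_{i-1};S_{<i})$, and a further round of chain rule and data processing bounds this by $U_{i-1}$. They then solve the recurrence $U_i\le\epsilon_i+2U_{i-1}$. The factor $2$ arises because upstream leakage is charged twice, once for the earlier summands and once for removing the conditioning from the new one. Eq.~\eqref{eq:step} charges it once.

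\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
On an alphabet of size $m$, entropy takes every value in $[0,\log_2m]$ by continuity. We may therefore choose independent finite-valued secrets with $H(S_i)=\epsilon_i$. Let $O_i=(O_{i-1},S_i)$. Then (M) holds because $O_i$ is a function of $(O_{i-1},S_i)$, and (I) holds because $O_{i-1}$ is a function of $S_{<i}$. Since $O_i$ determines $S_{\le i}$, we have $I(O_i;S_i)=H(S_i)=\epsilon_i$ and $I(O_N;S_{\le N})=H(S_{\le N})=\sum_i\epsilon_i$.
\end{proof}

\subsection{Details on the Assumptions}\label{app:assumptions}

This subsection explains the scope of the hypotheses. It is not used in the proofs above.

\paragraph{Independent Local Inputs.}
Include any sampling randomness of agent $i$ in $D_i$, and suppose that the pairs $(D_i,S_i)$ are independent across agents. By Eq.~\eqref{eq:update}, $(S_{<i},O_{i-1})$ is a function of the first $i-1$ pairs, so it is independent of $(D_i,S_i)$. This gives (I). It also shows that $D_i$ is independent of $S_{<i}$ given $(O_{i-1},S_i)$. The same is then true of $O_i=A_i(O_{i-1},D_i,S_i)$, which is (M).

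\paragraph{A Shared Public Input.}
Suppose that (M) and (I) hold conditionally on a random request $D$. Applying Theorem~\ref{thm:main} for each value of $D$ and averaging gives
\[
I(O_N;S_{\le N}\mid D)\le\sum_{i=1}^N I(O_i;S_i\mid D).
\]

\paragraph{Unrestricted Task Inputs.}
Eq.~(2) of \citet{asif2026} displays the chain
\begin{equation}\label{eq:literal}
S_{i-1}\to(O_{i-1},D_i,S_i)\to O_i\to\cdots\to O_N .
\end{equation}
Two variants of the classical one-time pad show that neither (M) nor (I) can be dropped from their theorem or ours, even if Eq.~\eqref{eq:literal} holds and the secrets are independent. Let $N=2$, and let $S_1,S_2,K$ be independent fair bits.
\begin{itemize}
\item Take $D_1=D_2=K$, $O_1=S_1\oplus K$, and $O_2=O_1\oplus K\oplus S_2$. Condition (I) holds. Eq.~\eqref{eq:literal} holds for $i=1$ because $O_2$ is independent of $(K,S_1,O_1)$.
\item Take $D_1=S_2$, $D_2$ constant, $O_1=S_1\oplus D_1$, and $O_2=O_1$. Condition (M) holds, as does Eq.~\eqref{eq:literal} for $i=1$, because $O_2=O_1$.
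\end{itemize}
In both cases Eq.~\eqref{eq:literal} holds for $i=2$, since $O_2$ is a function of $(O_1,D_2,S_2)$. Both local leakages are zero, yet $O_2=S_1\oplus S_2$ and so $I(O_2;S_1,S_2)=1$.

\end{document}
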